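# Permuted Vs. Plain MLP-Mixer: A Logarithmic Depth Gap That Accumulates Over Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many descendants of the MLP-mixer rearrange the entries of the token–channel matrix between layers. Navon and Bronstein modeled these rearrangements by arbitrary permutations, and proved a separation-rank bound that does not depend on them. We ask what the permutations are worth: how deep must a plain mixer be to compute the same function as a permuted mixer of depth $p$?

For $n\times n$ inputs and a constant-factor increase in width, depth $O(p\log n)$ always suffices. For $p\le n$, random permutations and almost all weights, depth $\Omega(p\log n/\log 2p)$ is necessary. Cyclic shifts and axis exchanges need only depth $O(p)$. For one layer we determine the whole trade-off: widening by a factor $w\ge100$ gives depth $\Theta(1+\log n/\log w)$. The lower bounds hold for every locally Lipschitz activation, and for linearized transformers with any number of heads. In contrast, five softmax layers with $n$ heads approximate every permutation.

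## 1. Introduction

Soon after the vision transformer [5], the MLP-mixer [18] showed that attention can be replaced by MLPs acting alternately on tokens and on channels. Its successors added parameter-free rearrangements of the entries [7, 9, 12, 20]. Navon and Bronstein [13] described this family by a mixer with square activations and arbitrary entry permutations. Their upper bound on its separation rank is the same for all permutations, and they suggested that a clever choice may not suffice to match attention.

This leaves open whether permutations add anything to the mixer itself. We study three questions.

1. Can the permutations be removed without changing the function, and at what cost?
2. Is the cost paid once, or again in every layer?
3. Does attention provide permutations for free?

Neither a construction nor a lower bound is immediate. A plain layer does the same thing to every column, or to every row, whereas a permutation treats each entry differently. On the other hand, one layer has $n^2$ real weights, which is ample room to store a permutation. A simulating network also need not move entries along paths, or reproduce the hidden layers of its target.

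Our answers are as follows.

1. Permutations can always be removed, at a cost of $O(\log n)$ plain layers each. Cyclic shifts and axis exchanges cost $O(1)$.
2. For independent random permutations the cost accumulates. At the depths $p=O(\log n)$ emphasized in [13], the total is $p\log n$ up to a factor $O(\log\log n)$.
3. The linearized attention analyzed in [13] is subject to the same lower bounds. Softmax attention with many heads approximates any permutation in constant depth.

In summary, we contribute an exact compiler from permuted to plain mixers, a lower bound that grows with the depth of the target, and a tight depth–width trade-off for one layer. For a single permutation the lower bound also covers approximation. The results are asymptotic, and we have not optimized constants.

## 2. Related works

The expressive power of permuted mixers has been studied through other measures. The analysis in [13] uses the separation rank, following the work of Levine et al. [11] on self-attention. Hayase and Karakida [8] introduced randomly permuted mixers and found experimentally that, with enough depth, they match or exceed ordinary ones. Tyagi et al. [19] analyze learned permutations in structured sparse networks by counting linear regions. We know of no earlier bound on the depth needed to remove permutations from a mixer.

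Our upper bound uses the classical Clos–Beneš factorization [3]. Gentry, Halevi and Smart [6] implemented such networks by shifts and masks, and Dao et al. [4] by butterfly matrices. Arora et al. [2] simulate arithmetic circuits by gated convolutions with polylogarithmic overhead. In those models position-dependent coefficients are given. Here they must be produced by shared weights and bias-free squares. Exchanging two axes by three shears is a standard device in image rotation [14].

Pippenger and Yao [15] proved that a depth-$k$ network routing all permutations of $N$ inputs along disjoint paths has $\Omega(N^{1+1/k})$ edges. That argument does not cover networks that superpose their inputs. We use instead the monomial count of Shoup and Smolensky [17], developed by Raz [16] and by Kumar and Volk [10]. We apply it to Jacobians, together with a degeneration that exposes all the layers of the target at once. For approximation we add the standard trace bound on rank; see Alon [1].

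## 3. Problem formulation

Inputs are $n\times n$ matrices, with $n\ge2$ and $N=n^2$. Rows are tokens and columns are channels. We write $\odot$ for the entrywise product, $\sigma_2(Z)=Z\odot Z$, and $\mathbf 1$ for an all-ones matrix. A permutation $\pi$ of the $N$ positions acts by $(\pi X)_u=X_{\pi(u)}$, and $P_\pi$ is its $N\times N$ matrix. Logarithms are natural, and implied constants are absolute.

### 3.1. MLP-mixer formulation

**Definition 3.1.** A *permuted mixer* of depth $p$ is a map $y=L_p\circ\dots\circ L_1$, where

$$
L_k(X)=\begin{cases}\sigma_2\big(W_k\,(\pi_kX)\big)+\rho_k\,\pi'_kX,& k\text{ odd},\\ \sigma_2\big((\pi_kX)\,W_k\big)+\rho_k\,\pi'_kX,& k\text{ even}.\end{cases}
$$

The $W_k$ are real square matrices, $\rho_k\in\{0,1\}$, and $\pi_k,\pi_k'$ are entry permutations. The mixer is *plain* if all its permutations are the identity.

This is the model of [13], with permutations allowed to vary between layers.

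**Definition 3.2.** A plain mixer $y$ acting on $S\times S$ matrices has *width* $S$. It *computes* $F$ if there are fixed matrices $A,B,C,A',B'$ with

$$F(X)=A'\,y(AXB+C)\,B'\qquad\text{for all }X.$$

**Remark 3.1.** The matrix $C$ is a positional encoding, and it is needed because the layers have no biases. If $C=0$, the derivative at the origin is a two-sided multiplication, which can permute only whole rows and columns.

**Definition 3.3.** Give the row indices any abelian group structure. A *shear* is a permutation $(\tau X)_{i,j}=X_{i+f(j),\,j}$, where $f$ is an arbitrary function. A permutation is *elementary* if it is a shear, a permutation of whole rows, or one of these with rows and columns interchanged.

**Remark 3.2.** The channel-dependent spatial shifts of [12, 20], taken with periodic boundary, are single shears. Exchanging a factor of the token index with a factor of the channel index of equal size, as in [9], takes four elementary permutations:

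$$(i,j)\mapsto(i+j,j)\mapsto(i+j,-i)\mapsto(j,-i)\mapsto(j,i).$$

Transposition is a special case.

### 3.2. Relaxing assumptions

The upper bounds use only plain mixers. The lower bounds allow a much larger class. A *network* of width $S$ has an embedding and a readout as in Definition 3.2, and layers

$$Z\mapsto\rho Z+f(\nu(Z)).$$

Here $\rho\in\mathbb R$, and $\nu$ is the identity or a row-wise LayerNorm with a positive stabilizer. All matrices have at most $S$ rows and columns. The map $f$ is of one of two kinds.

**Mixer layers.** Here $f(Z)=A'g(AZB+C)B'+C'$, where $g$ is any locally Lipschitz function applied entrywise.

**Transformer layers.** Here $f(Z)=\sum_h\alpha(Q_hK_h^\top)V_hO_h$, with $Q_h=ZW_h^Q$, $K_h=ZW_h^K$ and $V_h=ZW_h^V$. The key dimensions sum to at most $S$, and so do the value dimensions. The map $\alpha$ is the row-wise softmax, or the identity in the *linearized* case.

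An *architecture* fixes the depth, the kind of each layer and all shapes. The weights and the activations remain free. Let $H$ be the largest number of heads in a softmax layer, with $H=1$ if there is no such layer. Since a layer can be the identity, a single architecture with $H=1$ contains all plain mixers of width $S$ and depth at most $q$.

## 4. Simulation depth

### 4.1. Introducing the simulation depth

A larger separation rank does not imply that one architecture computes the functions of another. We measure that relation directly.

**Definition 4.1.** For an integer $w\ge1$, the *simulation depth* $\operatorname{sim}_w(F)$ is the least depth of a plain mixer of width $wn$ that computes $F$.

### 4.2. Measuring a family of Jacobians

The output of a mixer has degree exponential in its depth. Its Jacobian has only linear degree, if the slopes of the activations are treated as extra variables. The next definition records this.

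**Definition 4.2.** A set of matrices has *type* $(\kappa,\Delta)$ if it lies in the Zariski closure of the image of a polynomial map of degree at most $\Delta$ in at most $\kappa\Delta$ variables.

The Zariski closure of a set is the common zero set of all real polynomials that vanish on it. In particular, it contains all limit points.

## 5. Simulation-depth bounds

The following is our main result.

**Theorem 5.1.** Let $y$ be a permuted mixer of depth $p\ge1$, and let $w\ge100$.

**(a)** For all weights and permutations,

$$\operatorname{sim}_w(y)=O\Big(p\Big(1+\frac{\log n}{\log w}\Big)\Big).$$

**(b)** If every permutation in $y$ is a product of at most $r$ elementary ones, then $\operatorname{sim}_w(y)\le4p(9r+5)$.

**(c)** Let $n\ge e^6$ and $p\le n$. Fix any $\rho_k$ and $\pi_k'$, and draw $\pi_1,\dots,\pi_p$ independently and uniformly. With probability at least $1-e^{-N}$, for Lebesgue-almost all weights,

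$$\operatorname{sim}_w(y)=\Omega\Big(1+\frac{\log n}{\log w}+\frac{p\log n}{w^2\log 2p}\Big).$$

**Proof idea.** For (a) and (b), we show that a plain mixer can multiply its state entrywise by any fixed matrix in four layers. Such masks set the switches of a Beneš network. Combined with a Fourier transform, one mask performs a shear.

For (c), the Jacobians of a shallow architecture satisfy many polynomial identities. If a set of target weights of positive measure can be simulated, these identities hold for all target weights. We may then degenerate the target until its Jacobian reveals a sum of $p$ random permutation matrices. Very few such sums satisfy the resulting identities.

**Elementary bounds.** We begin with the properties of types.

**Lemma 5.2.** Let $\mathcal J$ have type $(\kappa,\Delta)$. For $d\ge1$ put

$$R_d=\min\big\{(e+e\kappa/d)^{d\Delta},\ (e+ed/\kappa)^{\kappa\Delta}\big\}.$$

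(i) If $\mathcal J'$ has type $(\kappa,\Delta')$, then $\{JJ':J\in\mathcal J,\ J'\in\mathcal J'\}$ has type $(\kappa,\Delta+\Delta')$.

(ii) The polynomials of degree at most $d$, restricted to $\mathcal J$, form a space of dimension at most $R_d$.

(iii) The set $\mathcal J$ contains at most $R_d$ nonnegative integer matrices with entry sum $d$.

*Proof.* (i) Multiply the two parametrizations. A polynomial map sends the closure of a set into the closure of its image.

(ii) Let $\psi$ be the parametrization. If $f\circ\psi=0$, then $f$ vanishes on $\mathcal J$. Each $f\circ\psi$ has degree at most $d\Delta$ in $\kappa\Delta$ variables, so the dimension is at most $\binom{\kappa\Delta+d\Delta}{d\Delta}$. Apply $\binom{a+b}{a}\le(e+eb/a)^a$ in both orders.

(iii) For such a matrix $M$, the polynomial $f_M(Y)=\prod_{u,v}\binom{Y_{uv}}{M_{uv}}$ has degree $d$, and $f_M(M)=1$. Any other such matrix $M'$ has an entry $M'_{uv}<M_{uv}$, so $f_M(M')=0$. Hence the $f_M$ with $M\in\mathcal J$ are linearly independent on $\mathcal J$. $\square$

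**MLP-mixer bounds.** A *program* acts on a single matrix by instructions of three kinds:

- *affine:* $Z\mapsto AZB+C$;
- *mask:* $Z\mapsto M\odot Z$;
- *product:* $\operatorname{diag}(U,V)\mapsto U\odot V$, for blocks $U,V$ of equal shape.

The matrices $A,B,C,M$ are constants. The *length* of a program is its number of instructions. It has *size* $s$ if the matrix never has more than $s$ rows or columns.

**Lemma 5.3.** A program of size $s$ and length $\ell$ is computed by a plain mixer of depth $4\ell$ and any width $S\ge12s+25$.

*Proof.* See Appendix A. $\square$

**Lemma 5.4.** Let $b\ge2$ be a power of two.

(i) Every entry permutation has a program without products, of size $2bn$ and length $O(1+\log n/\log b)$.

(ii) Every elementary permutation has such a program of size $4n$ and length at most $3$.

(iii) Suppose that each permutation of a depth-$p$ mixer has a program without products, of size $s\ge n$ and length at most $\ell$. Then the mixer has a program of size $s+3n$ and length at most $p(3\ell+5)$.

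*Proof.* See Appendix B. $\square$

**General network bounds.** For the next three statements, fix any architecture from Section 3.2 of depth $q$ and width $wn$, with $w\ge1$.

**Lemma 5.5.** There is a Zariski closed set $\mathcal J$ of type $(2Hw^2N,\ 8q+4)$ that contains the Jacobian $DF(X)$, for every network $F$ of the architecture and almost every $X$.

*Proof.* See Appendix C. $\square$

**Theorem 5.6.** Let $p\le n$, and draw the permutations of $y$ as in Theorem 5.1(c). Suppose that

$$16q+9\le(\log n-3)\max\Big\{\frac1{\log(9Hw^2)},\ \frac{p}{2Hw^2\log5p}\Big\}.\tag{1}$$

Then with probability at least $1-e^{-pN}$, for almost all weights of $y$, no network of the architecture computes $y$.

*Proof.* See Appendix D. $\square$

The map $X\mapsto\pi X$ is itself a permuted mixer of depth one. For this target we can also bound the approximation error. For comparison, the zero map has error $N$ in each of the three senses below.

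**Theorem 5.7.** Put $\varepsilon=14Hw^2n^{-1/(4q+3)}$. With probability at least $1-e^{-n}$ over a uniform $\pi$, every network $F$ of the architecture satisfies the following. Expectations are over a standard Gaussian $X$.

(i) For almost every $X$, $\|DF(X)-P_\pi\|_F^2\ge(1-\varepsilon)N$.

(ii) If $F$ is $\Lambda$-Lipschitz, then $\mathbb E\|F(X)-\pi X\|_F^2\ge(1-2\Lambda\sqrt\varepsilon)N$.

(iii) If $F$ is computed by a plain mixer of depth $q$, with weights of any size, then $\mathbb E\|F(X)-\pi X\|_F^2\ge(1-2^q\varepsilon)N$.

*Proof.* See Appendix E. $\square$

**Transformer bounds.** The number of linearized heads does not enter these theorems. The number of softmax heads has to.

**Proposition 5.8.** For every $\pi$, the map $X\mapsto\pi X$ is a limit of networks of width $8n$ made of five softmax layers with at most $n$ heads each. Both the maps and their Jacobians converge uniformly on compact sets.

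*Proof.* See Appendix F. $\square$

**Results.** We now combine the bounds.

*Proof of Theorem 5.1.* (a) Let $b$ be the largest power of two with $b\le w/50$. Then $b\ge2$ and $w<100b\le b^8$, so $\log b=\Omega(\log w)$. Parts (i) and (iii) of Lemma 5.4 give a program of size $(2b+3)n$ and length $O(p(1+\log n/\log w))$. Lemma 5.3 applies because $12(2b+3)n+25\le50bn\le wn$.

(b) Parts (ii) and (iii) give a program of size $7n$ and length at most $p(9r+5)$. Lemma 5.3 applies because $84n+25\le100n$.

(c) For positive weights $y$ has degree $2^p$. So for almost all weights it is not affine, and $\operatorname{sim}_w(y)\ge1$. Apply Theorem 5.6 with $H=1$ and the largest $q\ge0$ satisfying (1), if there is one. In either case $16\operatorname{sim}_w(y)+9$ exceeds the right side of (1). Finally, $\log n-3\ge\frac12\log n$. $\square$

**Conclusion 5.9.** For one layer with a random permutation and almost all weights, with high probability $\operatorname{sim}_w(y)=\Theta(1+\log n/\log w)$ for any $w\ge100$. For $p=O(\log n)$ such layers, $\operatorname{sim}_{100}(y)$ lies between $\Omega(p\log n/\log\log n)$ and $O(p\log n)$.

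**Conclusion 5.10.** A linearized transformer of width $O(n)$ needs depth $\Omega(p\log n/\log2p)$ to compute a typical permuted mixer of depth $p\le n$. This holds with any number of heads, and with positional encodings, normalization and interleaved MLP layers.

**Remark 5.1.** The rate $n^{-\Theta(1/q)}$ in Theorem 5.7(i) is the correct one. For a power of two $2\le b\le n$, cut the matrix into $b^2$ blocks of side at most $2n/b$. For some pair of blocks, $\pi$ carries at least $N/b^4$ entries from the first to the second. Extend this partial map to a permutation of one padded block, route it by Lemma 5.4(i) in size $4n$, and mask out the other entries. The resulting plain mixer has width $100n$, depth $O(\log n/\log b)$ and error at most $(1-b^{-4})N$.

## 6. Conclusions and discussion

The value of a permutation depends on which permutation it is. Cyclic shifts and axis exchanges change the required depth and width by at most constant factors. A random permutation is worth logarithmically many layers, and independent ones accumulate over depth. Linearized attention cannot replace them cheaply, despite its advantage in separation rank. Proposition 5.8 identifies a task on which dropping the softmax costs a logarithmic factor in depth.

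Several points remain open. For deep targets our bounds differ by a factor $\log2p$ at constant $w$, and by more when $w$ grows. The accumulation is proved for exact computation and independent permutations. We do not know whether it persists when one permutation is reused in every layer. We also have no explicit permutation that needs logarithmic depth, and we have not treated strongly rectangular inputs.

## References

1. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
2. S. Arora et al. Zoology: measuring and improving recall in efficient language models. ICLR, 2024.
3. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
4. T. Dao et al. Kaleidoscope: an efficient, learnable representation for all structured linear maps. ICLR, 2020.
5. A. Dosovitskiy et al. An image is worth 16×16 words. ICLR, 2021.
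6. C. Gentry, S. Halevi and N. Smart. Fully homomorphic encryption with polylog overhead. EUROCRYPT, 2012.
7. J. Guo et al. Hire-MLP: vision MLP via hierarchical rearrangement. CVPR, 2022.
8. T. Hayase and R. Karakida. Understanding MLP-Mixer as a wide and sparse MLP. ICML, 2024.
9. Q. Hou et al. Vision Permutator: a permutable MLP-like architecture for visual recognition. *IEEE TPAMI*, 2022.
10. M. Kumar and B. L. Volk. Lower bounds for matrix factorization. arXiv:1904.01182.
11. Y. Levine, N. Wies, O. Sharir, H. Bata and A. Shashua. The depth-to-width interplay in self-attention. arXiv:2006.12467.
12. D. Lian et al. AS-MLP: an axial shifted MLP architecture for vision. ICLR, 2022.
13. D. Navon and A. Bronstein. Transformer vs. MLP-Mixer: exponential expressive gap for NLP problems. arXiv:2208.08191.
14. A. Paeth. A fast algorithm for general raster rotation. Graphics Interface, 1986.
15. N. Pippenger and A. Yao. Rearrangeable networks with limited depth. *SIAM J. Algebraic Discrete Methods* 3, 1982.
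16. R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing* 6, 2010.
17. V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* 6, 1996.
18. I. Tolstikhin et al. MLP-Mixer: an all-MLP architecture for vision. NeurIPS, 2021.
19. A. Tyagi et al. ShuffleSparse: learned shuffles for structured sparse networks. arXiv:2510.14812.
20. T. Yu et al. S²-MLP: spatial-shift MLP architecture for vision. WACV, 2022.

## Appendix A. Proof of Lemma 5.3

The construction uses no residual connections.

**Shifting the activation.** We keep the state in the form $\mathbf1+Y$, where the last row and column of $Y$ are zero. Let $A$ be an $S\times S$ matrix whose last row and column are zero. Change its last column so that every row sums to one, and call the result $W$. Then $W\mathbf1=\mathbf1$ and $WY=AY$, so

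$$\sigma_2(W(\mathbf1+Y))=\mathbf1+\varphi(AY),\qquad\varphi(t)=2t+t^2.$$

Since $\varphi(0)=0$, the last row and column remain zero. Thus odd layers implement $Y\mapsto\varphi(AY)$, and in the same way even layers implement $Y\mapsto\varphi(YB)$. By padding with zeros, we may use any matrices with at most $S-1$ rows and columns.

**Linear maps.** Let $v=(1,-1)^\top$ and $E=vv^\top$. Encode a matrix $Z$ as

$$[Z]=\varphi(E\otimes Z)=2E\otimes Z+\mathbf1_{2\times2}\otimes\sigma_2(Z).$$

Because $E^2=2E$ and $E\mathbf1=\mathbf1E=0$,

$$\tfrac14(E\otimes A)[Z]=E\otimes AZ,\qquad\tfrac14[Z](E\otimes B)=E\otimes ZB.\tag{2}$$

Hence an odd layer and an even layer take $[Z]$ to $[AZB]$.

**Products.** For $U,V$ of equal shape, put

$$T=\begin{pmatrix}I&I\\I&-I\end{pmatrix}\begin{pmatrix}U&0\\0&V\end{pmatrix}\begin{pmatrix}I&I\\I&-I\end{pmatrix}=\begin{pmatrix}U+V&U-V\\U-V&U+V\end{pmatrix}.\tag{3}$$

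The average of the two block rows of $[T]$ consists of two copies of $\sigma_2(T)$, side by side. Moreover,

$$\tfrac14(E\otimes I)\,\sigma_2(T)=E\otimes(U\odot V).$$

Both operations are left multiplications, so one odd layer takes $[T]$ to two copies of $[U\odot V]$. The next even layer discards the second copy and preserves the first, by (2) with $B=I$.

**Constants.** Put $r=s+3$. Between instructions we store $[\operatorname{diag}(Z,I_{2r})]$. The identity block supplies constants, and we rebuild it in every instruction from

$$G_1=I_r\otimes\mathbf1_{2\times2},\qquad G_2=\mathbf1_{r\times r}\otimes I_2,\qquad G_1\odot G_2=I_{2r}.$$

The ranks of $G_1$ and $G_2$ are $r$ and $2$.

Every instruction outputs a product $U\odot V$. The pair $(U,V)$ is $(AZB+C,\mathbf1)$, or $(Z,M)$, or the pair of diagonal blocks of $Z$. In each case

$$\operatorname{diag}(U,G_1,V,G_2)=A_1ZB_1+C_1$$

for constant matrices with $\operatorname{rank}C_1\le(s+1)+r+2=2r$. Factor $C_1=A_2B_2$ with inner dimension $2r$. The displayed matrix then equals

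$$\begin{pmatrix}A_1&A_2\end{pmatrix}\operatorname{diag}(Z,I_{2r})\begin{pmatrix}B_1\\B_2\end{pmatrix}.$$

Two layers therefore produce $[T]$, where $T$ is the matrix (3) for the pair $\operatorname{diag}(U,G_1)$, $\operatorname{diag}(V,G_2)$. Two more produce $[\operatorname{diag}(U\odot V,I_{2r})]$. No encoded matrix has more than $4(s+2r)=12s+24$ rows or columns.

**Embedding and readout.** Start from $Y=2E\otimes\operatorname{diag}(X,I_{2r})$. As $E$ has rank one, $\mathbf1+Y$ has the form $AXB+C$. This $Y$ lacks the square term of the encoding, but the first layer would annihilate that term anyway. At the end, use

$$\tfrac18(v^\top\otimes I)(\mathbf1+[Z])(v\otimes I)=Z$$

and delete the identity block. $\square$

## Appendix B. Proof of Lemma 5.4

**(i)** We recall the Clos–Beneš factorization. Given a permutation of a finite product $\mathcal A\times\mathcal B$, form a bipartite multigraph on two copies of $\mathcal B$. Each element contributes an edge from its $\mathcal B$-coordinate to that of its image. The graph is $|\mathcal A|$-regular, so by König's theorem it has a proper edge coloring with colors in $\mathcal A$.

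Move each element in three steps. First replace its $\mathcal A$-coordinate by its color, then set its final $\mathcal B$-coordinate, and then its final $\mathcal A$-coordinate. Each step is a permutation. The middle step is a family of permutations of $\mathcal B$, which can be factored in parallel. By induction, a permutation of a product of $t$ sets is a composition of $2t-1$ permutations, each changing one coordinate.

Pad $X$ to side $n'$, the least power of two with $n'\ge n$, and let $\pi$ fix the new positions. Write each row and column index with $k=\lceil\log n'/\log b\rceil$ digits, each of radix at most $b$. Then $\pi$ has $4k-1$ factors, each changing one digit.

Suppose that a factor $\tau$ changes a column digit of radix $\beta$. Let $B_c$ shift that digit cyclically by $c$, and let $M_c$ indicate the positions at which $\tau$ uses this shift. Then

$$\tau X=\sum_{c=0}^{\beta-1}M_c\odot(XB_c).$$

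One affine instruction places the matrices $XB_c$ side by side, one mask applies all the $M_c$, and one affine instruction adds the blocks. The size is at most $bn'\le2bn$. Row digits are symmetric. Including padding and cropping, the length is at most $12k$.

**(ii)** Permuting whole rows or columns takes one instruction. For a shear, let $\Phi_{\chi,i}=\overline{\chi(i)}$ be the Fourier matrix of the row group, and put $M_{\chi,j}=\chi(f(j))$. Then

$$\tau X=\Phi^{-1}(M\odot\Phi X).$$

Let $\Phi_1,\Phi_2$ and $M_1,M_2$ be the real and imaginary parts. Taking real parts gives

$$\tau X=\sum_{a,c\in\{1,2\}}A_{ac}(M_a\odot\Phi_cX)$$

with real matrices $A_{ac}$. Stack the four blocks, mask them, and combine them. Shears in the other direction are symmetric.

**(iii)** A program without products can run on one diagonal block while leaving the other blocks unchanged. To do this, extend each $A$ and $B$ by identities, each $C$ by zeros, and each $M$ by ones.

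Consider layer $k$ of the target, with pre-activation $Y=W_k(\pi_kX)$ or $Y=(\pi_kX)W_k$. An affine instruction and a mask produce $\operatorname{diag}(X,X,X)$. At most $3\ell$ further instructions produce $\operatorname{diag}(\pi_kX,\pi_k'X,\pi_kX)$. An affine instruction, a product and an affine instruction then give, in turn,

$$\operatorname{diag}(Y,\pi_k'X,Y,\mathbf1),\qquad\operatorname{diag}(\sigma_2(Y),\pi_k'X),\qquad L_k(X).$$

The size is at most $\max(s+2n,4n)\le s+3n$. $\square$

## Appendix C. Proof of Lemma 5.5

Put $S=wn$ and $\kappa=2HS^2$. All intermediate quantities are locally Lipschitz in $X$. By Rademacher's theorem, they are all differentiable at almost every $X$. Fix such a point.

If $z$ is a pre-activation, then $\nabla(g\circ z)$ is a scalar multiple of $\nabla z$ at this point. Indeed, in any direction annihilated by $\nabla z$, the increment of $z$ is $o(t)$, and hence so is that of $g\circ z$. The chain rule therefore holds with some matrix $M$ of slopes.

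We write each derivative as a linear map of a perturbation $\Xi$, and regard all its coefficient matrices as independent variables.

*Mixer layer.* The derivative of $f$ is $\Xi\mapsto A'(M\odot(A\Xi B))B'$. It has degree $5$ in at most $5S^2$ variables.

*Normalization.* On a row $z\in\mathbb R^m$, write the normalized vector as $\hat z=\Pi z/s$. Here $\Pi$ is the centering matrix and $s$ is the stabilized standard deviation. The derivative is $(\Pi-\hat z\hat z^\top/m)/s$. Including the gain, the derivative on row $i$ has the form $a_i\Pi'+u_iv_i^\top$, with $\Pi'$ common to all rows. This has degree $2$ in at most $4S^2$ variables, and it also covers $\nu=\mathrm{id}$.

*Transformer layer.* The derivative of the scores is

$$\Sigma_h=\Xi W_h^QK_h^\top+Q_h(\Xi W_h^K)^\top.$$

With $T_h=\alpha(Q_hK_h^\top)$, the derivative of $f$ is

$$\sum_h\big(\dot T_hV_h+T_h\Xi W_h^V\big)O_h.$$

Over all heads, each of the seven families $W^Q,W^K,W^V,O,Q,K,V$ has at most $S^2$ entries. In the linearized case $T_h=Q_hK_h^\top$ and $\dot T_h=\Sigma_h$, so no other variables are needed. For softmax,

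$$\dot T_h=T_h\odot\big(\Sigma_h-(T_h\odot\Sigma_h)\mathbf1\big),$$

and the matrices $T_h$ add at most $HS^2$ variables. In both cases the degree is at most $6$.

Including $\rho$, a whole layer has degree at most $8$ in at most $(12+H)S^2\le8\kappa$ variables. The embedding and the readout each have type $(\kappa,2)$. Apply Lemma 5.2(i) and take the Zariski closure. $\square$

## Appendix D. Proof of Theorem 5.6

Let $\mathcal J$ be the set of Lemma 5.5, and put $\kappa=2Hw^2N$ and $\Delta=16q+9$. The Zariski closure $\mathcal J'$ of

$$\{t(J_0^\top J_1-I):t\in\mathbb R,\ J_0,J_1\in\mathcal J\}$$

has type $(\kappa,\Delta)$. It does not depend on the permutations of $y$.

**From positive measure to all weights.** If the architecture computes $y$, then $Dy(X)\in\mathcal J$ for almost every $X$. By continuity, $Dy(\mathbf1)\in\mathcal J$. For fixed permutations, this last condition defines an algebraic set of weights, which is either null or the whole space. Call the permutations *bad* if it is the whole space. It suffices to bound the probability of this event.

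**Degenerating the weights.** Fix $\eta\ge0$ and feed in the input $\mathbf1$. We choose the weights so that every layer receives a matrix $c\mathbf1$ with $c>0$.

If $\rho_k=1$, take $W_k=aI$ with $2a^2c=\eta$. The output is $(c+a^2c^2)\mathbf1$, and the Jacobian of the layer is $P_{\pi_k'}+\eta P_{\pi_k}$.

If $\rho_k=0$, let $\Gamma$ be the matrix of an $n$-cycle. Take $W_k=a(I+\eta\Gamma)$ with $2a^2(1+\eta)c=1$. The output is again a positive constant matrix, and the Jacobian is $(I+\eta\Gamma_k)P_{\pi_k}$. Here $\Gamma_k$ represents left or right multiplication by $\Gamma$. It permutes the $N$ entries in $n$ cycles of length $n$.

In both cases the Jacobian is $G_k(I+\eta Y_k)$, where

$$(G_k,Y_k)=\begin{cases}(P_{\pi'_k},\ P_{\pi'_k}^{-1}P_{\pi_k}),&\rho_k=1,\\(P_{\pi_k},\ P_{\pi_k}^{-1}\Gamma_kP_{\pi_k}),&\rho_k=0.\end{cases}$$

Put $\bar G_k=G_k\cdots G_1$, with $\bar G_0=I$, and $T_k=\bar G_{k-1}^{-1}Y_k\bar G_{k-1}$. The Jacobian of the whole mixer is

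$$J(\eta)=\bar G_p\big(I+\eta M+O(\eta^2)\big),\qquad M=T_1+\dots+T_p.$$

For bad permutations, $J(\eta)\in\mathcal J$ for every $\eta\ge0$. Therefore

$$M=\lim_{\eta\to0^+}\eta^{-1}\big(J(0)^\top J(\eta)-I\big)\in\mathcal J'.$$

**Counting.** Condition on $\pi_1,\dots,\pi_{k-1}$, which determine $\bar G_{k-1}$. Then $T_k$ is uniform either on all permutation matrices, or on those with $n$ cycles of length $n$. The smaller of these sets has size

$$\frac{N!}{n^n\,n!}\ge\frac{(N/e)^N}{n^{2n}}\ge(N/e^2)^N,$$

since $2\log n\le n$. So any given tuple $(T_1,\dots,T_p)$ has probability at most $(e^2/N)^{pN}$.

A given sum $M$ has at most $p$ nonzero entries in each row, and so arises from at most $p^{pN}$ tuples. As $p\le n$, each value of $M$ has probability at most $(e^2/n)^{pN}$.

The matrix $M$ has nonnegative integer entries with sum $d=pN$. By Lemma 5.2(iii), the number of such matrices in $\mathcal J'$ is at most

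$$R_d\le\min\big\{(9Hw^2)^{pN\Delta},\ (5p)^{2Hw^2N\Delta}\big\}.$$

By (1), the right side is at most $(n/e^3)^{pN}$. The permutations are therefore bad with probability at most

$$(n/e^3)^{pN}(e^2/n)^{pN}=e^{-pN}.\qquad\square$$

## Appendix E. Proof of Theorem 5.7

We may assume $\varepsilon<1$. Let $\mathcal J$ be the set of Lemma 5.5, and put

$$\kappa=2Hw^2N,\quad\Delta=8q+4,\quad t=N^{-1/(\Delta+2)},\quad k=\lceil2e\kappa t\rceil,\quad\gamma=et/2.$$

Then $\varepsilon N=7\kappa t$ and $n\le k\le N\le\kappa$. For a matrix $J$ with rows $J_u$, define the *share* of row $u$ as

$$s_u(J)=J_{u,\pi(u)}^2/\|J_u\|^2,$$

with $s_u(J)=0$ for a zero row.

**Few rows have a large share.** Fix a set $I$ of $k$ rows. Let $\mathcal T$ be the set of injections $\tau:I\to[N]$ for which some $J^\tau\in\mathcal J$ satisfies

$$(J^\tau_{u,\tau(u)})^2\ge\gamma\|J_u^\tau\|^2>0\qquad\text{for all }u\in I.$$

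Define a matrix indexed by $\mathcal T\times\mathcal T$:

$$G_{\tau,\tau'}=\prod_{u\in I}\frac{J^\tau_{u,\tau'(u)}}{J^\tau_{u,\tau(u)}}.$$

Up to a scaling of its rows, the columns of $G$ are polynomials of degree $k$ evaluated at points of $\mathcal J$. By Lemma 5.2(ii), $\operatorname{rank}G\le R_k\le(2e\kappa/k)^{k\Delta}$.

The diagonal entries of $G$ equal one. Extending the sum over $\tau'$ to all maps $I\to[N]$ shows that row $\tau$ has squared norm at most

$$\prod_{u\in I}\frac{\|J^\tau_u\|^2}{(J^\tau_{u,\tau(u)})^2}\le\gamma^{-k}.$$

The inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\,\|G\|_F^2$ now gives $|\mathcal T|\le R_k\gamma^{-k}$.

A uniform $\pi$ restricts to a given injection with probability $(N-k)!/N!$. Sum over the $\binom Nk$ sets $I$. The probability that some $J\in\mathcal J$ has $k$ rows of share at least $\gamma$ is at most

$$\frac{R_k}{\gamma^kk!}\le\Big(\frac{e\,t^{-\Delta}}{\gamma k}\Big)^k\le\Big(\frac{t^{-\Delta-2}}{eN}\Big)^k=e^{-k}\le e^{-n}.$$

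Outside this event, every $J\in\mathcal J$ satisfies

$$\sum_us_u(J)\le k-1+\gamma N\le7\kappa t=\varepsilon N.\tag{4}$$

**The three estimates.** The squared distance from the unit vector $e_{\pi(u)}$ to the span of $J_u$ is $1-s_u(J)$. Summing over $u$ and using (4) proves (i).

Gaussian integration by parts, Cauchy–Schwarz and (4) give

$$\mathbb E\langle F(X),\pi X\rangle=\mathbb E\sum_uDF(X)_{u,\pi(u)}\le\sqrt{\varepsilon N}\;\mathbb E\|DF(X)\|_F.$$

For a $\Lambda$-Lipschitz map we have $\|DF\|_F\le\Lambda\sqrt N$. Expanding the squared error proves (ii).

In (iii), $F$ is a polynomial of degree at most $2^q$. Put $a^2=\mathbb E\|F\|_F^2$. The Hermite expansion of $F$ gives $\mathbb E\|DF\|_F^2\le2^qa^2$. The error is therefore at least

$$N+a^2-2a\sqrt{2^q\varepsilon N}\ge(1-2^q\varepsilon)N.\qquad\square$$

## Appendix F. Proof of Proposition 5.8

By the three-step factorization in Appendix B, $\pi$ moves entries within columns, then within rows, and then within columns. Conjugate the middle step by transposition. This writes $\pi$ as five steps, each either a transposition or a move within columns.

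Use tokens $0,1,\dots,n$. The state consists of a positional block $I_{n+1}$ and six data blocks of $n$ columns each, so it has $7n+1\le8n$ columns. Initially the first data block holds $X$ below a zero row, and the others are zero. Each layer has $\rho=1$ and no normalization. It reads the latest data block $Y$ and writes into the next one, so the positional block never changes.

**Moving within columns.** We want $Y'_{ij}=Y_{\tau_j(i),j}$, where $\tau_j(0)=0$. Choose distinct unit vectors $z_0,\dots,z_n\in\mathbb R^2$. In head $j$, token $i$ has key $z_i$ and query $\lambda z_{\tau_j(i)}$, both read from the positional block. Its value is $Y_{ij}$, and the head writes into column $j$. The attention matrix does not depend on $X$, and it tends to the permutation matrix of $\tau_j$ as $\lambda\to\infty$. The total key dimension is $2n$.

**Transposing.** Use one head. Each token has its row of $Y$ as key. Token $i\ge1$ has query $\delta e_i$ and value $(n+1)e_i/\delta$. Token $0$ has query zero and value $-(n+1)(1,\dots,1)/\delta$. Row zero of the output vanishes, and for $i,j\ge1$,

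$$Y'_{ij}=\frac{(n+1)\big(e^{\delta Y_{ji}}-e^{\delta Y_{0i}}\big)}{\delta\sum_{k=0}^ne^{\delta Y_{ki}}}.$$

This expression extends analytically to $\delta=0$, where it equals $Y_{ji}-Y_{0i}$.

Each of the five maps thus converges to a linear map, together with its derivative, uniformly on compact sets. The same holds for their composition. The limit maps keep row zero equal to zero, so their composition is $X\mapsto\pi X$. $\square$
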